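# A Sharp Depth Threshold for Sign-Symmetric Backpropagation in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-symmetry trains a network by sending errors backward through the signs of the weights and discarding their magnitudes. It has worked in experiments since Liao et al. (2016), but its convergence in deep networks has remained unproved. We determine when it can replace backpropagation in Gaussian ReLU networks of width $n$ under neural tangent scaling. The critical depth is
$$L_*=\frac{\log n}{\log(\pi/2)}\approx 2.21\log n .$$
At depth at most $\gamma L_*$ with $\gamma<1$, the two algorithms make asymptotically identical predictions for any fixed number of steps, with all layers trained and all signs updated. For $\gamma<1/4$ they agree for all time, and the loss converges geometrically to zero. For $\gamma>1$, the first-layer update points uphill with probability tending to $1/2$. Among all rules that see only signs and $k$ forward passes, sign-symmetry gives the best estimate of the gradient up to $O(\sqrt{k/n})$. The proofs carry the sign-magnitude decomposition of Lei (2026) from quantized inference to the backward pass.

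## 1 Introduction

### 1.1 Problem Statement

Backpropagation needs an exact copy of every forward weight in its feedback path. This *weight transport problem* is a classical objection to it as a model of biological learning (Crick, 1989). Liao et al. (2016) found that copying only the signs is often enough. Xiao et al. (2019) scaled this rule to ImageNet, and Moskovitz et al. (2018) studied it in deep convolutional networks.

The rule is not gradient descent on the loss, and its feedback weights are discontinuous functions of the parameters. Does it train deep networks? Does it learn the same function as backpropagation? Through how many layers can signs carry an error signal?

### 1.2 Contributions

1. **Global convergence.** Below depth $L_*/4$, and in particular at every fixed depth, the loss converges to zero and the predictions agree with those of backpropagation (Theorem 1).
2. **Equivalence up to the critical depth.** Below $L_*$, the agreement holds for any fixed number of steps (Theorem 2). The cosine between update and gradient may be almost as small as $n^{-1/2}$.
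3. **The transition.** We compute the limiting probability of descent throughout the critical window (Theorem 3).
4. **Optimality.** No other use of the signs and of boundedly many forward passes moves the threshold for gradient estimation (Theorem 4).

### 1.3 Related Work

**Sign-magnitude geometry.** Lei (2026) studies the forward error of sign quantization. That paper separates signs from magnitudes, splits errors into radial and transverse parts using the Bussgang constant $2/\pi$, and treats outlier coordinates separately from delocalized ones. We use all three steps. It does not consider learning rules.

**Learning with asymmetric feedback.** Lillicrap et al. (2016) introduced fixed random feedback, and Song et al. (2021) proved its convergence for two layers. The closest rigorous work is Robertson and Koyejo (2024). They prove convergence under an alignment hypothesis along the trajectory and apply this to two-layer networks with sign feedback. We know of no convergence theorem for deeper sign-symmetric networks without such a hypothesis. Bordelon and Pehlevan (2023) use field-theoretic methods to derive geometric attenuation across layers, at fixed depth and for fixed Gaussian feedback correlated with the initial weights.

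**Techniques.** The limiting kernel is that of Jacot et al. (2018). Lemma 1 uses the branching-process view of Liang and Tran-Bach (2022). Lemma 2 is the symmetry argument of Hanin and Nica (2020), and the treatment of changing gates follows Allen-Zhu et al. (2019). Revealing a Gaussian matrix one product at a time is the method of Bolthausen (2014) and Lu (2021). Appendix A gives a version for the non-Gaussian magnitudes. The outlier removal in Step B3 resembles that of Dunagan and Vempala (2004).

### 1.4 Paper Organization

Section 2 defines the model. Sections 3 and 4 treat initialization and global convergence. Section 5 states the core result, and Section 6 shows that its depth range is sharp. Sections 7 and 8 discuss scope and conclude. Appendices A and B prove Theorem 2.

## 2 Preliminaries and Notation

### 2.1 Notation

The network has $L$ hidden layers of width $n$ and a readout row $W_{L+1}$:
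$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt2\,\mathrm{ReLU}(z_l),\qquad F(x)=\sqrt n\,W_{L+1}h_L .$$

| Symbol | Definition |
|---|---|
| $\rho$ | $\sqrt{2/\pi}$, so that $\rho^{L_*}=n^{-1/2}$ |
| $S_l$ | $n^{-1/2}\operatorname{sign}(W_l)$, with $\operatorname{sign}(0)=1$ |
| $D_l$ | Gate matrix $\sqrt2\operatorname{diag}(\mathbf 1_{z_l>0})$ |
| $g_l$ | Gradient signal: $g_{L+1}=1$, $g_l=D_lW_{l+1}^\top g_{l+1}$ |
| $s_l$ | Sign signal: $s_{L+1}=1$, $s_l=D_lS_{l+1}^\top s_{l+1}$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ | Euclidean or operator norm, Frobenius norm, nuclear norm |
| $X\lesssim Y$ | $X\le e^{C\sqrt{\log n}}\,Y$ |

Positive constants $c,C$ depend only on fixed parameters, and $n$ is large. "W.h.p." means with probability $1-o(1)$. If $h_{l-1}=0$, we read $D_l$ from the signs of the first column of $W_l$. This convention almost surely changes no update at initialization.

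### 2.2 The Two Learning Rules

Let $r_i=F(x_i)-y_i$ be the residuals on $N$ training pairs. Backpropagation (BP) on the squared loss, with layer rates $\eta_l\ge0$, is
$$W_l\leftarrow W_l-\frac{\eta_l}{\sqrt n}\sum_i r_i\,g_l(x_i)h_{l-1}(x_i)^\top .$$
Sign-symmetry (SS) replaces $g_l$ by $\rho^{\,l-L-1}s_l$, computed from the current signs. Any other positive scaling of the feedback matrices amounts to changing the rates. The size of the SS updates is measured by
$$\kappa=1+\sum_{l=1}^{L+1}\eta_l\,\rho^{\,l-L-1}.$$

### 2.3 Assumptions

- **(A1)** All initial weights are independent $N(0,1/n)$, and $L=O(\log n)$.
- **(A2)** Training and test inputs form a fixed finite set $\mathcal X$ of unit vectors, no two parallel. The labels are fixed.
- **(A3)** The rates may depend on $n$ and satisfy $\sum_l\eta_l\le1/N$.

If $L\le\gamma L_*$, then $\kappa\le2n^{\gamma/2}$ for every choice of rates. Under (A1), the sign-magnitude decomposition reads
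$$W_l=\rho S_l+R_l,\qquad \mathbb E[R_l\mid S_l]=0. \tag{1}$$

### 2.4 Standard Facts

- **(F1)** An $n\times n$ matrix with independent centered entries, bounded by $2$ and of variance at most $v$, has norm at most $C(\sqrt{nv\log n}+\log n)$ with probability $1-n^{-10}$ (Tropp, 2012).
- **(F2)** A standard Gaussian restricted to a convex subset of an affine subspace is log-concave with covariance at most $I$ (Brascamp and Lieb, 1976). Linear images preserve log-concavity. Isotropic log-concave densities on $\mathbb R$ and $\mathbb R^2$ are at most $Ce^{-c\|x\|}$ (see Lovász and Vempala, 2007).
- **(F3)** Suppose a Hilbert-space martingale starts at zero and has $m$ increments $d$, each with $\mathbb E[e^{\|d\|/C}\mid\text{past}]\le2$. For $u\le m$, its norm ever exceeds $u$ with probability at most $2e^{-cu^2/m}$ (Pinelis, 1994).
- **(F4)** Suppose adaptively chosen linear functionals of independent rows are observed. The rows remain conditionally independent, with the laws obtained by treating those functionals as fixed. This follows by induction on the observations.

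### 2.5 The Limiting Kernel

Let $\psi(u)=\pi^{-1}\big(\sqrt{1-u^2}+u(\pi-\arccos u)\big)$, so that $\psi'(u)=\frac12+\frac1\pi\arcsin u$. Put $a_0=\langle x,x'\rangle$, $a_m=\psi(a_{m-1})$ and
$$K(x,x')=\sum_{l=1}^{L+1}\eta_l\,a_{l-1}\prod_{m=l}^{L}\psi'(a_{m-1}).$$

**Lemma 1.** For distinct $x,x'\in\mathcal X$, we have $1-|a_m|\ge c/(m+1)^2$. On the training set, $\|K\|\le1$, and the least eigenvalue of $K$ satisfies $\mu\ge c\,(\eta_1+L^{-2}\sum_l\eta_l)$.

*Proof.* For $0<v\le1$ we have $\arccos(1-v)\le\frac\pi2\sqrt v$, hence $1-\psi(1-v)\ge v-v^{3/2}/3$. Applying $\psi$ to $u\in[0,1)$ therefore raises $(1-u)^{-1/2}$ by at most $1/3$. Since $\psi$ maps $[-1,1)$ into $[0,1)$, the first claim follows. The norm bound follows from (A3).

The entrywise powers of the input Gram matrix are positive semidefinite, and they dominate $I/2$ from some exponent $j_0$ on. The power series of $\psi$ has nonnegative coefficients summing to one, with infinitely many positive. Its $m$-th iterate is thus the generating function of a branching process $Z_m$, and
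$$\Pr(Z_m\ge j_0)\ge\Pr(Z_1\ge j_0)\big(1-\psi^{\circ(m-1)}(0)\big)\ge c/m^2 .$$
So the matrix $(a_m)$ dominates $cI/m^2$ for $m\ge1$. The power series of $u\psi'(u)$ likewise shows that $(a_0\psi'(a_0))$ dominates $cI$. The remaining factors are positive semidefinite with unit diagonal, and entrywise multiplication by them preserves these bounds. ∎

## 3 Signs Retain a Fixed Fraction of the Gradient per Layer

All quantities in this section are taken at initialization. A *pattern* is a choice of $V_l\in\{W_l,S_l\}$ for each $l\ge2$. We use three patterns: all $W$, all $S$, and all $S$ except for the readout. For a given input and $1\le l<m\le L+1$, put
$$\Pi_{m,l}=V_mD_{m-1}V_{m-1}\cdots D_{l+1}V_{l+1},\qquad v_l=D_l\Pi_{L+1,l}^\top,\qquad v_{L+1}=1 .$$
We call the $v_l$ the backward vectors of the pattern.

**Lemma 2 (Independent gates).** For one fixed input, we can write $W_l=\Xi_lW_l^\circ\Xi_{l-1}$ with diagonal sign matrices $\Xi_l$. Here $W^\circ$ has law (A1), and the gates are fair coins independent of each other and of $W^\circ$. The inner sign matrices cancel in every $\Pi_{m,l}$.

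*Proof.* Take $W^\circ$ and uniform $\Xi_1,\dots,\Xi_L$ independent, and let $\Xi_0,\Xi_{L+1}$ be identities. Given $W^\circ,\Xi_1,\dots,\Xi_{l-1}$, the matrix $\Xi_l$ makes the signs of $z_l$ uniform. The sign function is odd, so $S_l$ transforms in the same way as $W_l$. ∎

**Lemma 3 (Products).** We have $\mathbb E\|\Pi_{m,l}\|^4\le e^{C\sqrt{m-l}}$. W.h.p. all these products have norm $\lesssim1$, and for every $j\ge1$ their submatrices with at most $j$ rows and columns have norm $\lesssim\sqrt{j/n}$.

*Proof.* Use Lemma 2. A square factor, gated or not, multiplies the squared norm of a fixed vector by an average $Y$ of $n$ independent subexponential variables of mean one. Thus $\mathbb EY^p\le\mathbb Ee^{p(Y-1)}\le e^{Cp^2/n}$ for $p\le cn$. For $m\le L$, a $1/2$-net gives
$$\mathbb E\|\Pi_{m,l}\|^{2p}\le4^p5^ne^{C(m-l)p^2/n}.$$
Take $p=cn/\sqrt{m-l}$. The readout row is independent and its norm has bounded moments. Markov's inequality now gives the norm bounds.

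For fixed unit vectors $u,w$, condition on all factors but $V_m$. Then $u^\top\Pi_{m,l}w$ is subgaussian with scale $\lesssim n^{-1/2}$. A union bound over $j$ and over nets of $j$-sparse pairs, of size $(9n)^{2j}$, finishes the proof. ∎

**Lemma 4 (Correlations).** W.h.p. the following hold for all layers and all $x,x'\in\mathcal X$.

1. $|\langle h_l(x),h_l(x')\rangle-a_l|\lesssim n^{-1/2}$.
2. Moving $z_l$ by at most $\omega$ changes at most $C(n\omega^{2/3}+\log n)$ gates.
3. If two patterns differ in $j$ layers above $l$, their backward vectors satisfy
$$\Big|\langle v_l(x),v_l'(x')\rangle-\rho^{\,j}\prod_{m=l}^L\psi'(a_{m-1})\Big|\lesssim n^{-1/2}.$$

*Proof.* Condition on the layers below $m$, and let $\hat a$ be the cosine between the two inputs to layer $m$. Normalize these inputs. The squared output norms, the output inner product, and $\pi_m=\operatorname{tr}(D_m(x)D_m(x'))/n$ are then averages of independent subexponential variables, with means $1$, $\psi(\hat a)$ and $\psi'(\hat a)$. Each deviates by $O(\sqrt{\log n/n})$. Since $\psi$ is 1-Lipschitz, item 1 follows. Lemma 1 then gives $|\pi_m-\psi'(a_{m-1})|\lesssim n^{-1/2}$; for $x=x'$, note that $\hat a=1$ exactly.

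By Chernoff's bound on a dyadic grid, for all $u>0$ at most $C(un+\log n)$ coordinates of $z_l$ are within $u/\sqrt n$ of zero. At most $n\omega^2/u^2$ coordinates move farther than this. Taking $u=\omega^{2/3}$ proves item 2.

For item 3, define
$$H_l=D_l(x)D_l(x'),\qquad H_m=D_m(x)V_mH_{m-1}V_m'^\top D_m(x'),\qquad t_m=\operatorname{tr}H_m/n .$$
Let $\rho_m=1$ if the patterns agree at $m$, and $\rho_m=\rho$ otherwise. Given the lower layers, each diagonal entry of $V_mH_{m-1}V_m'^\top$ has mean $\rho_mt_{m-1}$ and variance at most $C\|H_{m-1}\|_F^2/n^2\le C\|H_{m-1}\|^2/n$. The gates are bounded, so Lemma 3 gives
$$\|t_m-\pi_m\rho_mt_{m-1}\|_{L^2}\lesssim n^{-1/2}.$$
Similarly $\langle v_l,v_l'\rangle=V_{L+1}H_LV_{L+1}'^\top$ is within $\lesssim n^{-1/2}$ of $\rho_{L+1}t_L$ in $L^2$. Apply Chebyshev's inequality and iterate from $t_l=\pi_l$, using $\pi_m\le1+1/L$. ∎

## 4 Global Convergence

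### 4.1 Stability of Signs and Gates

**Lemma 5 (Sign changes).** Fix $\omega\in[n^{-1/2},1]$. W.h.p., for all $l\ge2$ and all $\Delta$ with $\|\Delta\|_*\le\omega$,
$$\|\operatorname{sign}(W_l+\Delta)-\operatorname{sign}(W_l)\|\lesssim\sqrt n\,\omega^{1/3}.$$

*Proof.* Regard the readout as one row of a square Gaussian matrix. The singular value decomposition and Cauchy–Schwarz give $|\Delta_{ij}|\le\omega u_iw_j$ with $\|u\|,\|w\|\le1$. Round all coordinates up to the form $2^k/\sqrt n$ with integer $k\ge0$. The norms stay below $3$.

A sign can change only if $|\sqrt nW_{ij}|\le\theta_{ij}:=\sqrt n\,\omega u_iw_j$. It suffices to bound the norm of the indicator matrix of this condition. The level sets of $u,w$ cut it into $O(\log^2n)$ blocks. On a $p\times q$ block, $\theta$ is constant and $\theta\sqrt{pq}\le9\sqrt n\,\omega$.

If $\theta>\omega^{2/3}$, the block has norm at most $\sqrt{pq}\le9\sqrt n\,\omega^{1/3}$. Otherwise, view it as a submatrix of $(\mathbf 1_{|\sqrt nW_{ij}|\le\theta})$. Its mean contributes at most $\theta\sqrt{pq}$, and its centered part contributes $\lesssim\sqrt{n\theta}+1$ by (F1). Only $O(\log n)$ values of $\theta$ are possible, so one event serves for all $\Delta$. ∎

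**Lemma 6 (Perturbed products).** Let $n^{-1/2}\le\delta\le n^{-c}$. Suppose $\|V_l'-V_l\|\le\delta$, and $D_l'$ is diagonal with entries in $[0,\sqrt2]$ and differs from $D_l$ in at most $n\delta^2$ places. On the event of Lemma 3, $\|\Pi_{m,l}'\|\lesssim1$ and $\|v_l'-v_l\|\lesssim\delta$.

*Proof.* Let $P_l$ project onto the changed places, with $P_{L+1}=1$. Put $X=1+\max\|\Pi_{m,l}'\|$ and $Y=\max\|P_m\Pi_{m,l}'\|$. Telescoping gives
$$\Pi_{m,l}'-\Pi_{m,l}=\sum_{l<j<m}\Pi_{m,j}P_j(D_j'-D_j)P_j\Pi_{j,l}'+E,\qquad\|E\|\lesssim\delta X .$$
Thus $X\lesssim1+Y+\delta X$. Since $\|P_m\Pi_{m,j}P_j\|\lesssim\delta$, we also have $\|P_m(\Pi_{m,l}'-\Pi_{m,l})\|\lesssim\delta X$. Hence $Y\lesssim1+\delta X$, and so $X\lesssim1$. The case $m=L+1$, together with $\|\Pi_{L+1,l}P_l\|\lesssim\delta$, gives the second claim. ∎

For two preactivations $z',z''$, the corresponding activations differ by $\bar D(z'-z'')$. The *secant gate* $\bar D$ is diagonal with entries in $[0,\sqrt2]$. It equals $D_l$ wherever both vectors have the initial gate.

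Let $\mathcal B(\omega)$ be the set of weights within nuclear distance $\omega$ of initialization in every layer.

**Corollary 1.** Fix $\omega\in[n^{-1/2},n^{-c}]$. W.h.p., throughout $\mathcal B(\omega)$, each $z_l$ moves by $\lesssim\omega$, each layer has $\lesssim n\omega^{2/3}$ changed gates, and $g_l,s_l$ move by $\lesssim\omega^{1/3}$. In particular, $h_l,g_l,s_l$ have norm at most $2$.

*Proof.* We have $\Delta z_m=W_m'\bar D_{m-1}\Delta z_{m-1}+\Delta W_mh_{m-1}$. Put $\delta=n^{-c/4}$. If each layer below $m$ has at most $n\delta^2$ changed gates, Lemma 6 gives $\|\Delta z_m\|\lesssim\omega$, with a factor independent of $m$. Lemma 4(2) continues the induction. Now apply Lemmas 5 and 6 with $\delta\lesssim\omega^{1/3}$. The initial norms are $1+o(1)$ by Lemma 4. ∎

### 4.2 The Convergence Theorem

If the weights before time $t$ lie in $\mathcal B(\omega)$, then
$$\|W_l(t)-W_l(0)\|_*\le4\kappa n^{-1/2}\sum_{u<t}\|r_u\|_1. \tag{2}$$
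Let $\bar g_l$ be the backward vectors formed from $W(t+1)$ and the secant gates between times $t$ and $t+1$. We have the exact identity
$$F_{t+1}-F_t=\sqrt n\sum_l\big\langle\bar g_l,\,(W_l(t+1)-W_l(t))\,h_{l-1}(t)\big\rangle .$$
If the weights at both times lie in $\mathcal B(\omega)$, Lemmas 4 and 6 and Corollary 1 turn this into
$$F_{t+1}(x)-F_t(x)=-\sum_iK_t(x,x_i)\,r_{t,i},\qquad|K_t(x,x_i)-K(x,x_i)|\lesssim\kappa\,\omega^{1/3}. \tag{3}$$
Both (2) and (3) hold for BP with $\kappa$ replaced by $1$. Write $F_t^K$ for the solution of (3) with $K_t=K$, started at $F_0$. Since $F_0(x)$ is conditionally $N(0,\|h_L\|^2)$, w.h.p. $\|r_0\|\le\log n$.

**Theorem 1 (Global convergence).** Assume (A1)–(A3), that $\sum_l\eta_l$ is bounded below by a positive constant, and that $\kappa\le n^{1/8-\varepsilon}$ for a fixed $\varepsilon>0$. W.h.p., for all $t\ge0$,
$$\|r_t^{\rm SS}\|\le(1-c/L^2)^t\|r_0\|,\qquad\max_{x\in\mathcal X}|F_t^{\rm SS}(x)-F_t^{\rm BP}(x)|\le n^{-c}.$$
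The condition on $\kappa$ holds whenever $L\le\gamma L_*$ with $\gamma<1/4$.

*Proof.* Take $\omega=\kappa n^{-1/2}\log^4n$. The kernel error in (3) is $\lesssim\kappa^{4/3}n^{-1/6}$, hence at most $n^{-\varepsilon}$. By Lemma 1, a step within $\mathcal B(\omega)$ contracts the residual by the factor $1-\mu/2$, where $\mu\ge c/L^2$. The sum in (2) is then $O(\log^3n)$, so the next iterate also lies in $\mathcal B(\omega)$. Induction proves the first claim.

The difference $d_t=r_t-r_t^K$ satisfies $\|d_{t+1}\|\le(1-\mu)\|d_t\|+Nn^{-\varepsilon}\|r_t\|$. Therefore $\sum_t\|d_t\|\lesssim n^{-\varepsilon}$. Summing (3) gives $|F_t(x)-F_t^K(x)|\lesssim n^{-\varepsilon}$. The same argument applies to BP. ∎

## 5 Core Result: Equivalence up to Depth $\log n/\log(\pi/2)$

### 5.1 Theorem Statement

**Theorem 2 (Sign-symmetry reproduces backpropagation).** Assume (A1)–(A3) and $\kappa\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$. For every fixed $T$ there is $c>0$ such that w.h.p.
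$$\max_{t\le T,\ x\in\mathcal X}|F_t^{\rm SS}(x)-F_t^{\rm BP}(x)|\le n^{-c},$$
and both are within $n^{-c}$ of $F_t^K(x)$. In particular, this holds for all rates satisfying (A3) when
$$\boxed{\,L\le\gamma\,\frac{\log n}{\log(\pi/2)},\qquad\gamma<1.\,}$$

**Remark 1.** The layers near the output need not do the learning. Freeze all layers but the first and take $\eta_1=1/N$. By Lemma 1, sign-symmetry still reduces the loss by any prescribed factor in a bounded number of steps.

**Remark 2.** The theorem also applies to deeper networks. For a layer with $L+1-l\ge L_*$, its hypothesis forces $\eta_l\le n^{-\varepsilon}$. So while all updates remain polynomially small, such a layer makes a vanishing contribution to learning over any fixed number of steps.

### 5.2 Proof Sketch

Near $L_*$, the part of the first-layer update transverse to the gradient is almost $\sqrt n$ times larger than the useful part. Estimate (3) cannot control its nonlinear effects.

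We use the fact that the backward pass reads almost nothing about the magnitudes. In (1), the algorithm meets $R_l$ essentially only through a few forward products. These resemble fresh Gaussian vectors once a small set of outlier coordinates is separated.

We put this Gaussian part into a reference forward pass that is independent of the readout, so it barely affects the output. The remaining difference propagates through $\rho S_l$ and shrinks by a factor $\rho$ per layer. This cancels the factor $\rho^{\,l-L-1}$ in the update, and small relative errors at each layer then suffice. The complete proof is in Appendices A and B.

## 6 Beyond the Threshold

### 6.1 The Critical Window

Consider one training example at initialization, and let $A_l=\langle g_l,s_l\rangle$. The first-layer update is a descent direction exactly when $A_1>0$.

**Theorem 3 (Probability of descent).** Under (A1), if $L\to\infty$, then
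$$\sqrt n\,(A_1-\rho^L)\ \Longrightarrow\ N\Big(0,\frac{2\pi}{\pi-2}\Big).$$
Consequently, with $\Phi$ the standard normal distribution function,
$$\Pr(A_1>0)=\Phi\bigg(\sqrt{\frac{\pi-2}{2\pi}\,n\Big(\frac2\pi\Big)^{L}}\bigg)+o(1).$$
If $L\ge\gamma L_*$ with $\gamma>1$, the update of all layers with equal rates is also a descent direction with probability $1/2+o(1)$.

*Proof.* Use Lemma 2 and expose the layers from the top. Given $g=g_{l+1}$ and $s=s_{l+1}$, the variable $A_l$ is an average of $n$ independent copies of $dUV$. Here $d$ is uniform on $\{0,2\}$, $U=\langle\xi,g\rangle$ and $V=\langle\operatorname{sign}\xi,s\rangle$, with $\xi$ standard Gaussian. Expanding,
$$\mathbb E[dUV]=\rho A_{l+1},\qquad\mathbb E[(dUV)^2]=2\|g\|^2\|s\|^2+4\rho^2\Big(A_{l+1}^2-\sum_ig_i^2s_i^2\Big).$$
The squared norms of $g_l,s_l,h_l$ have mean $1$ and second moment at most $(1+C/n)^L$. They therefore tend to $1$ in $L^2$, uniformly in $l$. The martingale differences $\zeta_l=\sqrt n(A_l-\rho A_{l+1})$ thus have bounded second moments, and
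$$\sqrt n\,(A_l-\rho^{L+1-l})=\sum_{m=l}^L\rho^{m-l}\zeta_m. \tag{4}$$

For fixed $l$, (4) gives $A_{l+1}\to0$ in probability. The moment formula one layer higher gives $\mathbb E\sum_ig_i^2s_i^2=O(1/n)$. So the conditional variance of $\zeta_l$ tends to $2$, and the third moments of the summands are bounded in probability. By the conditional Berry–Esseen theorem, any fixed number of $\zeta_1,\zeta_2,\dots$ converge jointly to independent $N(0,2)$ variables. The tail of (4) is geometrically small in $L^2$. The limiting variance is therefore $2/(1-\rho^2)=2\pi/(\pi-2)$.

With equal rates, descent means $\sum_l\rho^{l-1}\sqrt nA_l\|h_{l-1}\|^2>0$. For $\gamma>1$ we have $L\sqrt n\rho^L\to0$. By (4) and Cauchy–Schwarz, the sum equals $\sum_mm\rho^{m-1}\zeta_m+o(1)$ in $L^1$. This has a nondegenerate centered Gaussian limit. ∎

### 6.2 No Sign-Based Rule Does Better

**Lemma 7 (One linear measurement).** Let $X$ be log-concave with covariance at most $I$, and let $\ell$ be a linear functional. Then $\Delta=\mathbb E[X\mid\ell(X)]-\mathbb EX$ satisfies $\mathbb Ee^{\|\Delta\|/C}\le2$, with $C$ independent of the dimension.

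*Proof.* We may assume $\ell(X)$ is nonconstant. Let $Z$ be its standardization, with density $p$. For a unit vector $\theta$, write $\langle\theta,X-\mathbb EX\rangle=\alpha Z+\beta U$, where $\alpha^2+\beta^2\le1$ and either $\beta=0$ or $(Z,U)$ is isotropic and log-concave. By (F2), $\mathbb E[e^{c|U|}\mid Z]\le C/p(Z)$. Jensen's inequality gives
$$|\langle\theta,\Delta\rangle|\le|Z|+C\log(C/p(Z)).$$
The right side does not depend on $\theta$, so it bounds $\|\Delta\|$. It has a bounded exponential moment because $p(z)\le Ce^{-c|z|}$. ∎

Consider any randomized rule that is given all initial signs and the forward pass on $x$. It may adaptively request further products $W_lv$, up to $k$ per layer in total. This includes $k$ forward passes with arbitrary injected perturbations. Let $\mathcal F$ be all the information it obtains.

**Theorem 4 (Optimality).** Under (A1),
$$\big\|\mathbb E[g_1\mid\mathcal F]-\rho^Ls_1\big\|_{L^2}\le C\sqrt{k/n}.$$
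Hence every unit vector $u$ computed by the rule satisfies
$$\mathbb E\langle u,g_1\rangle\le(2/\pi)^{L/2}+C\sqrt{k/n}.$$

*Proof.* Put $Q_l=D_1S_2^\top D_2\cdots S_{l-1}^\top D_{l-1}$. By (1),
$$g_1-\rho^Ls_1=\sum_{l=2}^{L+1}\rho^{l-2}Q_lR_l^\top g_l .$$
Fix $l$. Let $\mathcal G_j$ contain $S_l$, all other layers, the rule's randomness, and the first $j$ products with $W_l$. Then $\mathcal F\subset\mathcal G_k$, the matrix $Q_l$ is $\mathcal G_0$-measurable, and $g_l$ is $\mathcal G_1$-measurable.

Write $\mathbb E[R_l\mid\mathcal G_k]=\sum_{j\le k}\Delta_j$ as a sum of martingale differences. By (F2), (F4) and Lemma 7, the rows of $\Delta_j$ are conditionally independent and centered, with expected squared norm at most $C/n$.

The symmetry $w\mapsto-w$ of each row gives $\mathbb E[W_m^\top D_m^2W_m\mid W_1,\dots,W_{m-1}]=I$. Downward induction then shows that $\mathbb E[g_lg_l^\top\mid W_1,\dots,W_l]=D_l^2/n$ for $l\le L$. Using this identity for $j=1$, and the independence of rows for $j\ge2$, we get
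$$\mathbb E\|Q_l\Delta_j^\top g_l\|^2\le\frac Cn\,\mathbb E\|Q_l\|^2\le\frac{Ce^{C\sqrt l}}n .$$
For $l=L+1$ there is one row, and the bound is immediate. The terms with $j\ge2$ are orthogonal in $L^2$. Conditioning on $\mathcal F$ contracts $L^2$ norms, and $\sum_l\rho^le^{C\sqrt l}<\infty$. This proves the first claim. The second follows from $\mathbb E\|s_1\|^2=1$. ∎

## 7 Discussion

### 7.1 The Role of $2/\pi$

Each layer multiplies the component of the sign signal along the gradient by $\sqrt{2/\pi}$. The transverse part adds a random overlap of variance about $2/n$. The two balance at depth $L_*$. Summing the attenuated variances produces the factor $\pi/(\pi-2)$, which is also the forward asymmetry constant of Lei (2026).

### 7.2 Limitations

1. The results concern fully connected networks, a fixed data set and neural tangent scaling. They are asymptotic, and we report no experiments.
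2. Between $L_*/4$ and $L_*$, equivalence for arbitrary rates is proved for a fixed number of steps, not for all time.
3. Above $L_*$, we do not exclude eventual learning through long training or large weight changes.

## 8 Conclusion

### 8.1 Summary

In wide ReLU networks under neural tangent scaling, the sign of each weight suffices to reproduce backpropagation through $(1-o(1))\log n/\log(\pi/2)$ layers. The constant is sharp. At greater depth, no rule using the signs and a bounded number of forward passes achieves alignment with the initial gradient above order $n^{-1/2}$.

### 8.2 Open Problems

It remains to extend Theorem 2 to all times, and to find the corresponding thresholds for residual networks and for feature-learning scalings.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
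- B. Bordelon, C. Pehlevan. The influence of learning rule on representation dynamics in wide neural networks. ICLR, 2023.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- F. Crick. The recent excitement about neural networks. *Nature*, 1989.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.
- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- D. Lei. A geometric analysis of sign-magnitude asymmetry in a ReLU + RMSNorm block under ternary quantization. arXiv:2605.18933, 2026.
- T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.*, 2022.
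- Q. Liao, J. Leibo, T. Poggio. How important is weight symmetry in backpropagation? AAAI, 2016. arXiv:1510.05067.
- T. Lillicrap, D. Cownden, D. Tweed, C. Akerman. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Commun.*, 2016.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 2021.
- T. Moskovitz, A. Litwin-Kumar, L. Abbott. Feedback alignment in deep convolutional networks. arXiv:1812.06488, 2018.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Z. Robertson, O. Koyejo. Implicit regularization in feedback alignment learning mechanisms for neural networks. ICML, 2024. arXiv:2306.01870.
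- G. Song, R. Xu, J. Lafferty. Convergence and alignment of gradient descent with random backpropagation weights. NeurIPS, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- W. Xiao, H. Chen, Q. Liao, T. Poggio. Biologically-plausible learning algorithms can scale to large datasets. ICLR, 2019. arXiv:1811.03567.

## Appendix A: Gaussian Coupling for Adaptive Products

A *truncated variable* is plus or minus the standardization of a standard normal variable conditioned to exceed some $\tau\in[0,1]$.

**Lemma 8.** Fix $k$, $\nu>0$ and $b\in(0,1/2)$. Let $\mathbf X$ have $n$ rows and independent entries. In each column, at most $n^{1-b}$ entries are identically zero. The others are either all standard Gaussian or all truncated.

A procedure adaptively requests at most $k$ products $Y_j=\mathbf Xq_j$ with orthonormal $q_j$. In between, it may request at most $n^{1-b}$ linear functionals of single rows. Let $G$ be an $n\times k$ standard Gaussian matrix, independent of the procedure.

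The answers can be generated online from $G$ and independent uniform variables, with exactly their correct law, so that the following holds except with probability $\exp(-n^{b/4})$. If all $q_j$ have entries of size at most $n^{-\nu}$ in the truncated columns, then
$$\sum_j\|Y_j-G_j\|^2\le n^{1-c}.$$

*Proof.* By (F4), the coordinates of $Y_j$ are independent given the past. Generate each $Y_{ij}$ from $G_{ij}$ by a maximal coupling with its conditional law. Generate single-row answers from their conditional laws. Since $G_j$ is independent of the past, all answers have the correct law. We stop the analysis if the bound on the entries of some $q_j$ fails.

**Step A1: A local limit estimate.** Fix a row and vectors $q_1,\dots,q_j$ whose total squared mass on its zero entries is at most $n^{-b/2}$. Let $\chi(\theta)$ be the characteristic function of the $j$ products with this row, and put $\delta=\sqrt k\,n^{-\nu}$. Replacing the entries by Gaussians one at a time gives
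$$|\chi(\theta)-e^{-\|\theta\|^2/2}|\le C\delta\|\theta\|^3+n^{-b/2}\|\theta\|^2 .$$

The characteristic function of a truncated variable has modulus at most $(1+cu^2)^{-1/2}$. This follows from Taylor expansion near zero, bounded variation of the density for large $u$, and compactness in between. Each truncated factor of $\chi$ has an argument $|u|\le\delta\|\theta\|$. By Bernoulli's inequality, its modulus is at most
$$(1+c\delta^2\|\theta\|^2)^{-u^2/(2\delta^2\|\theta\|^2)} .$$
Gaussian factors obey this bound for every $u$, if $c\le1$. The squared arguments sum to at least $\|\theta\|^2/2$, so
$$|\chi(\theta)|\le(1+c\delta^2\|\theta\|^2)^{-1/(4\delta^2)}\le C(1+\|\theta\|)^{-k-1}.$$
Split the Fourier inversion integral at a small power of $n$. The joint density is then uniformly within $n^{-c_1}$ of the standard Gaussian density, for some small $c_1>0$.

Suppose the earlier answers have squared norm at most $c_1\log n$. Their density is at least $cn^{-c_1/2}$. The conditional density of the next answer is therefore uniformly within $Cn^{-c_1/2}$ of the standard normal density. The total variation distance is at most $n^{-c_1/3}$. These estimates are pointwise, so by (F4) they apply to adaptive requests.

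**Step A2: Few rows disagree.** Discard a row when one of the following happens:

- It receives a single-row request.
- The squared mass of the $q_j$ on its zero entries exceeds $n^{-b/2}$.
- The squared norm of its used entries of $G$ exceeds $c_1\log n$.
- Its coupling fails.

The first two causes remove at most $n^{1-b}+kn^{1-b/2}$ rows. The third has probability at most $Cn^{-c_1/4}$ per row. For a row not yet discarded, the fourth has conditional probability at most $n^{-c_1/3}$ per product. By Chernoff's bound, at most $n^{1-c_2}$ rows are discarded, except with probability $e^{-\sqrt n}$. On all other rows, $Y=G$.

**Step A3: The discarded rows are small.** Just before product $j$, the conditional mean of row $i$ is
$$m_i=\sum_{j'<j}\Delta_{ij'}+M_i .$$
Here $\Delta_{ij'}$ is the increment caused by product $j'$, and $M_i$ collects the increments caused by single-row requests. By (F2), the conditional row laws are log-concave with bounded covariance. Thus $Y_{ij}-\langle q_j,m_i\rangle$ is conditionally subexponential, and by Lemma 7 so is the norm of every increment.

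By (F3), $\|M\|_F\le n^{1/2-b/4}$ at all times, except with probability $2\exp(-cn^{b/2})$.

For $n$ independent subexponential variables $\zeta_i$ and a sufficiently large $C$,
$$\mathbb E\exp\big(c|\zeta_i|\mathbf 1_{|\zeta_i|>C\log n}\big)\le1+1/n .$$
So $\sum_i|\zeta_i|\mathbf 1_{|\zeta_i|>C\log n}\le n^{1/3}$, except with probability $\exp(1-cn^{1/3})$. On that event, the sum of $\zeta_i^2$ over any $n^{1-c_2}$ indices is at most $Cn^{1-c_2}\log^2n+n^{2/3}$.

Apply this conditionally to $Y_{ij}-\langle q_j,m_i\rangle$, to $\|\Delta_{ij}\|$, and to $G_{ij}$. Together with the bound on $M$, it proves the lemma. ∎

## Appendix B: Complete Proof of Theorem 2

For BP, the claim follows from (2) and (3) with $\kappa=1$. We treat SS. Throughout, $W_l$ is the initial matrix and $\Delta W_l(t)=W_l(t)-W_l$.

**Step B1: Reduction.** Clip the residuals used in the updates to $[-\log^2n,\log^2n]$. By (2), w.h.p. the first $T$ iterates lie in $\mathcal B(\omega)$, where
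$$\omega=\kappa n^{-1/2}\log^3n\lesssim n^{-\varepsilon}.$$
It suffices to prove, for the clipped run and all $t\le T$, $x\in\mathcal X$, that
$$F_t(x)-F_0(x)=-\sum_{t'<t}\sum_iK(x,x_i)\,r_{t',i}+O(n^{-c}). \tag{5}$$
Indeed, $\|r_t^K\|\le\|r_0\|\le\log n$. Induction on $t$ then shows that clipping is inactive and that $F_t-F_t^K=O(n^{-c})$.

**Step B2: What training reads.** Set $\tau=n^{-\varepsilon/2}$, $b=\varepsilon/3$ and $\nu=\varepsilon/50$. For $2\le l\le L$, the *public data* of layer $l$ are its signs and the positions and values of its entries with $|\sqrt nW_{ij}|\le\tau$. Given these data,
$$W_l=P_l+\sigma n^{-1/2}X .$$
Here $P_l$ is the conditional mean and $\sigma\le1$ is the standard deviation of a standard normal variable conditioned to exceed $\tau$. The entries of $X$ are independent, zero at the public positions and truncated elsewhere.

The entries of $\sqrt n(P_l-\rho S_l)$ are independent, symmetric and bounded, with variance $O(\tau)$. So w.h.p. $\|P_l-\rho S_l\|\lesssim\sqrt\tau$ by (F1). Also w.h.p., each column has at most $n^{1-b}$ public positions.

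Replace $X$ by $X+n^{-3}X'$, where $X'$ has independent standard Gaussian entries off the public positions and zeros on them. Truncated densities have bounded variation, so this changes the law of the whole network by $O(L/n)$ in total variation. We work with the modified law, and regard $X,X'$ and the public data as part of the layer.

W.h.p. every nonpublic entry still has its public sign and has size at least $\tau/(2\sqrt n)$. To find its current sign, training needs its value only if $|\Delta W_{ij}(t)|\ge\tau/(2\sqrt n)$. There are at most $4Tn\omega^2/\tau^2\le n^{1-b}$ such entries per layer.

So we may run training as a procedure that accesses these layers only through public data, forward products and single-entry requests. If it exhausts a budget of $n^{1-b}$ entries in a layer, it uses public signs for the remaining ones. Let $\mathcal E$ be the event that the bounds of this step and of Sections 3 and 4.1 hold. It has probability $1-o(1)$, and on it the procedure coincides with the clipped run.

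**Step B3: Outlier columns.** For $J\subset[n]$, put $\mathbf X=[X_{J^c},X']$ and $\hat v=(v_{J^c},n^{-3}v)$. Then
$$W_lv=P_lv+\sigma n^{-1/2}(X_Jv_J+\mathbf X\hat v). \tag{6}$$
Let $k=3(T+1)|\mathcal X|$. We claim that every subspace $\mathcal U$ of dimension at most $k$ has an *outlier set* $J$ with two properties. First, $|J|\le Cn^{2\nu}\log n$. Second, every unit vector of the form $\hat v$, $v\in\mathcal U$, has entries of size at most $n^{-\nu}$ in the truncated columns.

Let $U_j$ be the rows of an orthonormal basis matrix of $\mathcal U$, and put
$$B_J=n^{-6}I+\sum_{j\notin J}U_jU_j^\top .$$
The largest possible squared entry in column $j\notin J$ is $U_j^\top B_J^{-1}U_j$. Start from $J=\emptyset$, and add the first $j$ for which this exceeds $n^{-2\nu}$, as long as one exists. Each addition multiplies $\det B_J$ by at most $1-n^{-2\nu}$. Since $n^{-6k}\le\det B_J\le2^k$, the claim follows.

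**Step B4: A reference pass independent of the readout.** We construct reference activations $\tilde h_l(t,x)$ and random seeds $\Omega_l$, for $l=1,\dots,L$, with three properties:

- $\Omega_l$ is independent of the layers above $l$.
- $h_l(0,x)$ and all $\tilde h_l(t,x)$ are functions of $\Omega_l$.
- The run can be reproduced from $\Omega_l$, the readout, and the access described in Step B2 to the hidden layers above $l$.

Start with $\Omega_1=W_1$ and $\tilde z_1(t,x)=z_1(0,x)$. Always $\tilde h_l=\sqrt2\,\mathrm{ReLU}(\tilde z_l)$.

A *guess* consists of a set $J$ of the size allowed in Step B3 and, for every $(t,x)$, vectors $\alpha\in\mathbb R^J$ and $\beta\in\mathbb R^k$ with coordinates in $n^{-3}\mathbb Z\cap[-1,1]$. The number $M$ of guesses satisfies $M^L\le\exp(n^{3\nu})$.

Given stage $l-1$, form $\Omega_l$ by adjoining the following to $\Omega_{l-1}$: an independent uniform guess, the public data of layer $l$, the columns $X_J$, and the matrix $G$ and uniform variables of Lemma 8. Answer requests to layer $l$ by (6) and Lemma 8, obtaining the $q_j$ by Gram–Schmidt from the requested vectors $\hat v$.

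First request the products with all $h_{l-1}(0,x)$ and $\tilde h_{l-1}(t,x)$. These answers are functions of $\Omega_l$. Then run training. At most $k$ products are requested in all. Define
$$\tilde z_l(t,x)=W_l\tilde h_{l-1}(t,x)+\sigma n^{-1/2}(X_J\alpha+G\beta). \tag{7}$$
The three properties now hold at stage $l$.

After the run, draw $\mathbf X$ from its conditional law given the answers. The answers have the correct law for every guess. Hence the tuple consisting of $\Omega_{l-1}$ and layers $l,\dots,L+1$ has the same law as at stage $l-1$, and is independent of the new guess. Attach the lower layers using their previous conditional law given this tuple. All earlier distributional statements are preserved, and the guess at layer $l$ is independent of the pair formed by $\Omega_{l-1}$ and the whole network.

Call this guess *right* if two conditions hold. First, $J$ is the outlier set of the span of the vectors whose products were requested at layer $l$. Second, for each
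$$E=h_{l-1}(t,x)-\tilde h_{l-1}(t,x),$$
the vectors $\alpha$ and $\beta$ are nearest grid points to $E_J$ and to the coordinates of $\hat E$ in the basis $(q_j)$, padded with zeros.

The requested vectors are determined by $\Omega_{l-1}$ and the network, and a right guess always exists. Therefore every event $\mathcal A$ determined by the network satisfies
$$\Pr(\mathcal A)\le M^L\,\Pr(\mathcal A\text{ and all guesses are right}). \tag{8}$$

**Step B5: Three unlikely failures.** Exclude the following events:

- Lemma 8 fails in a layer whose public data satisfy its hypothesis.
- $\|[X_J,G]\|>n^2$ in some layer.
- For some $(t,x)$, the inequality
$$\sqrt n\,\big|W_{L+1}\big(\tilde h_L(t,x)-h_L(0,x)\big)\big|\le n^{2\nu}\,\|\tilde h_L(t,x)-h_L(0,x)\| \tag{9}$$
fails.

The first two have probabilities at most $L\exp(-n^{\varepsilon/12})$ and $Le^{-n}$. The readout is Gaussian and independent of $\Omega_L$, so the third has probability at most $C\exp(-n^{4\nu}/2)$. Their total is $o(M^{-L})$.

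Apply (8) to the event that $\mathcal E$ holds and (5) fails. It remains to prove (5) deterministically when $\mathcal E$ holds, all guesses are right, and none of these failures occurs.

**Step B6: Propagating the difference.** Fix $(t,x)$ and put $u_l=z_l(t,x)-\tilde z_l(t,x)$. Let $\bar D_l$ be the secant gate between these two vectors. Then $u_1=\Delta W_1(t)x$, and at layer $l\ge2$ we have $E=\bar D_{l-1}u_{l-1}$.

Suppose $\|E\|\le1/2$, so that the true coefficients lie within the range of the grid. By (6), (7), Lemma 8 and the bound on $P_l-\rho S_l$,
$$u_l=\rho V_l'\bar D_{l-1}u_{l-1}+\Delta W_l(t)\,h_{l-1}(t,x)+e_l, \tag{10}$$
where $\|V_l'-S_l\|\le n^{-c}$ and $\|e_l\|\le1/n$. The errors proportional to $\|E\|$ have been absorbed into a rank-one change of $S_l$. The vector $e_l$ is the grid error, and $e_1=0$.

We now induct on the layer, as in Corollary 1. Suppose the secant gates below $m$ differ from the initial gates in at most $n^{1-\varepsilon/2}$ places. Then (10) and Lemma 6 give $\|u_m\|\lesssim\omega$, uniformly in $m$. Both $z_m(t,x)$ and $\tilde z_m(t,x)$ are thus within $\lesssim\omega$ of $z_m(0,x)$. Lemma 4(2) continues the induction, and $\|E\|\le1/2$ holds at the next layer. In particular, the right side of (9) is $\lesssim n^{2\nu-\varepsilon}$.

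**Step B7: Final assembly.** Let $v_l$ be the initial backward vectors of the pattern $(S_2,\dots,S_L,W_{L+1})$ on input $x$. Let $v_l'$ be their versions with $V_l'$ and $\bar D_l$. By Lemma 6, $\|v_l'-v_l\|\le n^{-c}$. Iterating (10) and using (9),
$$F_t(x)-F_0(x)=\sqrt n\,\Delta W_{L+1}(t)h_L(t,x)+\sum_{l=1}^L\big\langle v_l',\ \sqrt n\,\rho^{L-l}\Delta W_l(t)h_{l-1}(t,x)\big\rangle+O(n^{-c}).$$
By the update rule,
$$\sqrt n\,\rho^{L-l}\Delta W_l(t)h_{l-1}(t,x)=-\frac{\eta_l}\rho\sum_{t'<t}\sum_ir_{t',i}\,s_l(t',x_i)\,\langle h_{l-1}(t',x_i),h_{l-1}(t,x)\rangle .$$
No factor $\kappa$ remains. By Corollary 1, we may replace all vectors by their initial values at a total cost of $O(n^{-c})$. The patterns of $v_l$ and $s_l$ differ only at the readout, so Lemma 4 gives
$$\langle v_l(x),s_l(x_i)\rangle\,\langle h_{l-1}(x_i),h_{l-1}(x)\rangle=\rho\,a_{l-1}\prod_{m=l}^L\psi'(a_{m-1})+O(n^{-c}).$$
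These are the terms $l\le L$ of $K(x,x_i)$. The readout update supplies the remaining term $\eta_{L+1}a_L$. This proves (5), and with it Theorem 2. ∎
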